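# Decentralized Personalized Federated Learning in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized federated learning on a network, with smooth strongly convex local losses on $\mathbb R^d$ and a penalty given by the gossip matrix. The best known methods need about $\sqrt{L/\mu}$ gradients at each node, which is optimal only when $d$ is large. We give a deterministic method that keeps the best known number of communication rounds, while each node computes only $\min\{\sqrt{L/\mu},d\}$ gradients in the whole run, up to one logarithm. A second method needs only $\tilde O(d\sqrt\chi)$ rounds, where $\chi$ is the condition number of the network. Matching lower bounds determine each of the two complexities of span methods, up to logarithms, in every dimension. The main tool answers a long sequence of proximal requests for the oracle cost of a single cutting-plane run.

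**Keywords:** Federated Learning, Distributed Optimization, Cutting-Plane Methods

## 1 Introduction

In personalized federated learning, each of $n\ge2$ nodes trains its own model $x_k\in\mathbb R^d$, and a penalty keeps the models close. Sadiev, Dvinskikh, Beznosikov and Gasnikov [15] considered the decentralized formulation

$$\min_{x=[x_1,\dots,x_n]\in\mathbb R^{nd}} F(x)\triangleq\sum_{k=1}^n f_k(x_k)+\frac\lambda2\langle x,Wx\rangle,\qquad\lambda>0. \tag{1}$$

Small $\lambda$ gives nearly independent models, and large $\lambda$ gives nearly equal ones. As in the extended version [14], we do not divide the sum by $n$; this only rescales $\lambda$ and the accuracy.

Here $W=\hat W\otimes I_d$. The gossip matrix $\hat W$ is symmetric positive semi-definite, its kernel is spanned by $\mathbf 1$, and its off-diagonal entries are supported on the edges of the network. Let $\lambda_{\max}$ be its largest eigenvalue and let $\chi$ bound its condition number. With $J=\frac1n\mathbf 1\mathbf 1^T\otimes I_d$, we then have

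$$(\lambda_{\max}/\chi)(I-J)\preceq W\preceq\lambda_{\max}I .$$

**Assumption 1.** Each $f_k$ is $L$-smooth and $\mu$-strongly convex in the Euclidean norm.

All methods start at $0$ and know these constants and a bound $R\ge\|x^*\|$, where $x^*$ solves (1). An $\varepsilon$-solution satisfies $F(x)-F(x^*)\le\varepsilon$, and we take $0<\varepsilon\le\mu R^2$. A communication round is one multiplication by $W$. We write $N^{\rm comm}$ for the number of rounds and $N^{\rm loc}$ for the largest number of gradient calls made by any node. Put

$$\kappa=\frac L\mu,\qquad K=\frac{\lambda\lambda_{\max}}\mu,\qquad Q=\min\{1+K,\kappa\chi\},\qquad \gamma=\frac{\lambda\lambda_{\max}}\chi,$$

$$h=\kappa+K,\qquad \ell=\ln\frac{2h\mu R^2}{\varepsilon},\qquad \Lambda=\ell+\ln n .$$

The main theorem of [15] (see also [14, Theorem 3]) gives $N^{\rm comm}=\tilde O(\sqrt Q)$ and $N^{\rm loc}=\tilde O(\sqrt\kappa)$, each with a product of two logarithms. Matching lower bounds appear in [14] and, for the complete graph, in [9]. Accelerated sliding [11] and complexity separation for saddle-point problems [10] are known ways to avoid a second logarithm, so we do not regard its removal as new.

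The lower bounds of [9,14] take the dimension as large as they need. We show that both leading factors can be improved when $d$ is taken into account:

| | $N^{\rm comm}$ | $N^{\rm loc}$ |
|---|---|---|
| [14,15] | $\tilde O(\sqrt Q)$ | $\tilde O(\sqrt\kappa)$ |
| Theorem 3 | $O(\sqrt Q\,\ell)$ | $O(\min\{\sqrt\kappa\,\ell,\ d\Lambda\})$ |
| Theorem 4 | $O(d\sqrt\chi\,\Lambda^3)$ | $O(d\min\{d,\sqrt{1+L/\gamma}\}\,\Lambda^3)$ |
| Theorem 5 (span methods) | $\Omega(\min\{\sqrt Q,\ d\sqrt\chi\})$ | $\Omega(\min\{\sqrt\kappa,\ d\})$ |

In particular, for a fixed network and dimension, both costs are polylogarithmic in $L/\mu$ and $\lambda/\mu$.

A direct use of cutting planes does not give these bounds. Problem (1) has $nd$ variables, and solving a local proximal problem by cutting planes in every round costs $\tilde O(d\sqrt Q)$ gradients per node.

The closest result to Theorem 3 is due to Dong, Jiang, Lee, Padmanabhan and Ye [3]. They minimize a sum of functions of $d_i$ variables each with $\tilde O(\sum_i d_i)$ subgradient calls in total. Their method selects queries using the current approximations of all terms, and its distributed version [5] uses a shared blackboard. Our bound holds at each node, the cuts never leave that node, and the number of gossip rounds does not grow. Theorem 4 uses an idea from min-min problems [6]: an outer cutting-plane method in a small block of variables, with an inner first-order method.

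As in [14,15], we count only rounds and gradient calls. Our methods use exact integrals over convex bodies, as the center-of-gravity method [12] does, and we make no claim about their arithmetic cost. Nodes may call their oracles in different rounds, so $N^{\rm loc}$ measures work per node, not parallel time.

We use one classical geometric fact.

**Grünbaum's inequality [7].** If a nonconstant affine function is nonpositive at the centroid of a convex body, then the part of the body where it is nonnegative has at most a fraction $1-1/e$ of the volume.

## 2 Cumulative Gap

In this section $f:\mathbb R^d\to\mathbb R$ is a single loss satisfying Assumption 1, and $\mathcal G=\{(u,\nabla f(u)):u\in\mathbb R^d\}$. Fix $\tau>0$. A *request* is a vector $y\in\mathbb R^d$, and a *response* is a point of

$$\mathcal A_y=\{(x,p):\ x+\tau p=y\}.$$

The exact proximal step is the response that lies on $\mathcal G$. It satisfies $\langle p-q,x-u\rangle\ge0$ for all $(u,q)\in\mathcal G$. We will need an inequality of this kind only for the sum over all requests, so individual responses may be far from exact. Requests may depend on earlier responses.

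For $w=(x,p)$ define

$$|w|^2=\mu\|x\|^2+\frac1L\|p\|^2,\qquad \Phi(w)=\langle p,x\rangle-\frac14|w|^2,$$

and let $\Phi[\cdot,\cdot]$ be the symmetric bilinear form of $\Phi$. Averaging the strong monotonicity and cocoercivity inequalities for $\nabla f$ gives

$$\Phi(w-w')\ge\tfrac14|w-w'|^2\qquad(w,w'\in\mathcal G). \tag{2}$$

Directly from the definition, for all arguments,

$$|\Phi[w,w']|\le\sqrt\kappa\,|w||w'|,\quad \Phi(x,\mu x)\ge0,\quad \Phi(0,p)\le0,\quad \Phi(-\tau p,p)\le-\tau\|p\|^2. \tag{3}$$

### 2.1 Cutting-Plane Responder

**Theorem 1.** *Let $\rho,S>0$. There is a deterministic procedure that receives requests $y_t$ with weights $\alpha_t>0$ and returns $w_t\in\mathcal A_{y_t}$ such that, for every $t$,*

$$S+\sum_{i\le t}\alpha_i\Phi(w_i-w)\ge0\qquad\text{for all }w\in\mathcal G\text{ with }|w-(0,\nabla f(0))|\le\rho. \tag{4}$$

*If the first $t$ requests have total weight at most $A$ and satisfy $\|y_i-\tau\nabla f(0)\|\le Y$, then answering all of them takes at most*

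$$5+5(d+1)\ln\Big(1+\frac{AV}S\Big)\ \text{ gradient calls},\qquad V=\frac{\big(Y+(\mu^{-1/2}+\tau L^{1/2})\rho\big)^2}{4\tau}+9\kappa\rho^2 .$$

We first describe the procedure. It uses one call to compute $\nabla f(0)$. After subtracting a linear function from $f$ and shifting the requests, we may assume $(0,0)\in\mathcal G$.

For $\theta=(\omega,r)\in\mathbb R^{2d}\times\mathbb R$ put

$$\xi_w(\theta)=\Phi(w-\omega)+r-\Phi(\omega)=\Phi(w)-2\Phi[w,\omega]+r .$$

This function is affine in $\theta$. By (3), it is strongly concave in $w$ on each $\mathcal A_y$.

Let $m=2d+2$. For a convex body $\Omega\subset\mathbb R^{m-1}$ and an affine function $\Gamma$, set

$$Z(\Omega,\Gamma)=\int_\Omega\Gamma(\theta)^{-m}\,d\theta\quad\text{if }\Gamma>0\text{ on }\Omega,\qquad Z(\Omega,\Gamma)=+\infty\quad\text{otherwise}.$$

The lifting by $r$ is in the spirit of Fitzpatrick's representation of monotone operators [4]. Up to a constant factor, $Z$ is the characteristic function of a cone, which underlies the universal barrier [8]. Barrier volumes also measure progress in [3].

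**Algorithm 1** (cutting-plane responder).

Start with $\Omega=\Omega_0=\{|\omega|\le\rho,\ |r|\le8\kappa\rho^2\}$, $\Gamma\equiv S$ and $v=S^{-m}\operatorname{vol}\Omega_0$. On a request $y$ of weight $\alpha$:

1. Find the largest $a\in[0,\alpha]$ for which some $w\in\mathcal A_y$ satisfies $Z(\Omega,\Gamma+a\xi_w)\le v$. Take such a $w$ of least norm and put $\Gamma'=\Gamma+a\xi_w$.
2. If $a=\alpha$, set $\Gamma:=\Gamma'$ and return $w$.
3. Otherwise compute
$$c=((u,q),r)=\frac{\int_\Omega\theta\,\Gamma'(\theta)^{-m-1}d\theta}{\int_\Omega\Gamma'(\theta)^{-m-1}d\theta}$$
and call the oracle to obtain $w'=(u,\nabla f(u))$.
4. Set $\Omega:=\Omega\cap\{\xi_{w'}\ge0\}$ and $v:=(1-1/e)v$. Go to line 1.

*Proof of Theorem 1.* **Points that are never removed.** For $w'\in\mathcal G$ and $\theta\in\Omega_0$, (2) and (3) give

$$\xi_{w'}(\theta)\ge\tfrac14|w'|^2-2\sqrt\kappa\,\rho|w'|+r\ge r-4\kappa\rho^2 .$$

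Hence $\operatorname{vol}\Omega\ge\frac14\operatorname{vol}\Omega_0$ at all times.

If $w\in\mathcal G$ and $|w|\le\rho$, the point $\theta_w=(w,\Phi(w))$ lies in $\Omega_0$. It is never removed, because $\xi_{w'}(\theta_w)=\Phi(w'-w)\ge0$. After each response $Z(\Omega,\Gamma)$ is finite, so $\Gamma(\theta_w)>0$. This is (4).

**Line 1 has a solution whenever it is feasible.** We first show that the set $\{\Gamma:Z(\Omega,\Gamma)\le v\}$ is closed. A limit $\Gamma$ is nonnegative on $\Omega$, and $\int_\Omega\Gamma^{-m}\le v$ by Fatou's lemma. If $\Gamma(\theta_0)=0$ for some $\theta_0\in\Omega$, the integral over $\theta_0+t(\Omega-\theta_0)$ is at least $t^{m-1}\operatorname{vol}\Omega\,/(t\max_\Omega\Gamma)^m$. This is unbounded as $t\to0$, so $\Gamma>0$ on $\Omega$.

If the supremum of feasible $a$ is $0$, it is attained. If it is positive, then $w$ stays bounded along a maximizing sequence, because $\xi_w(\theta)\to-\infty$ as $|w|\to\infty$ in $\mathcal A_y$. So it is attained again.

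Finally, $Z$ is convex and nonincreasing in $\Gamma$. The feasible $w$ for a given $a$ therefore form a closed convex set, which has a unique point of least norm.

**The new cut satisfies $\xi_{w'}(c)\le0$.** Write $c=(\omega,r)$ with $\omega=(u,q)$. We claim that $r\le\Phi(\omega)$. Suppose not, and let

$$\hat w=\omega+(z,\mu z),\qquad z=\frac{y-u-\tau q}{1+\tau\mu}.$$

Then $\hat w\in\mathcal A_y$, and $\xi_{\hat w}(c)=\Phi(z,\mu z)+r-\Phi(\omega)>0$. Therefore

$$\frac{d}{dt}Z(\Omega,\Gamma'+t\xi_{\hat w})\Big|_{t=0}=-m\,\xi_{\hat w}(c)\int_\Omega(\Gamma')^{-m-1}<0 .$$

So $Z(\Omega,\Gamma'+t\xi_{\hat w})\le v$ for some $t\in(0,\alpha-a]$. By concavity, the point $\tilde w=(aw+t\hat w)/(a+t)\in\mathcal A_y$ satisfies

$$(a+t)\xi_{\tilde w}\ge a\xi_w+t\xi_{\hat w}.$$

Thus $a+t$ is feasible in line 1, which contradicts the maximality of $a$. The claim and (3) now give

$$\xi_{w'}(c)=\Phi(0,\nabla f(u)-q)+r-\Phi(\omega)\le0 .$$

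**Each cut reduces $Z$.** Consider

$$C=\{(t,t\theta):\ \theta\in\Omega,\ 0\le t\le1/\Gamma'(\theta)\}\subset\mathbb R^m .$$

It is the intersection of a convex cone with a half-space, and it is a convex body. The map $(t,\theta)\mapsto(t,t\theta)$ has Jacobian $t^{m-1}$. Hence $\operatorname{vol}C=Z(\Omega,\Gamma')/m$, and the centroid of $C$ is a positive multiple of $(1,c)$.

The function $(t,t\theta)\mapsto t\,\xi_{w'}(\theta)$ is linear, nonzero, and nonpositive at this centroid. By Grünbaum's inequality, line 4 multiplies $Z(\Omega,\Gamma')$ by at most $1-1/e$. So the pair $(a,w)$ remains feasible after line 4. At the start of each request $a=0$ is feasible, so line 1 is always feasible.

**Number of calls.** For $w=(x,p)\in\mathcal A_y$ with $\|y\|\le Y$ and any $\theta=((u,q),r)\in\Omega_0$,

$$\xi_w(\theta)\le\langle p-q,x-u\rangle+9\kappa\rho^2\le\frac{\|y-u-\tau q\|^2}{4\tau}+9\kappa\rho^2\le V .$$

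Thus $\Gamma'\le S+AV$ on $\Omega$. After $N$ cuts in total,

$$\tfrac14(S+AV)^{-m}\operatorname{vol}\Omega_0\le Z(\Omega,\Gamma')\le(1-1/e)^N S^{-m}\operatorname{vol}\Omega_0 .$$

Hence $N\le2.2\,(\ln4+m\ln(1+AV/S))$. This shows that every request is answered, and it gives the stated count. $\square$

### 2.2 Accelerated Responder

For large $d$ we answer requests by a form of Nesterov's method [13], in the manner of accelerated sliding [11].

**Theorem 2.** *Let $T\in\mathbb N$, $0<\beta\le\mu T$ and $v_0\in\mathbb R^d$. One can answer $T$ requests with $N=\lceil2\sqrt{LT/\beta}\rceil$ gradient calls so that the responses $(x_t,p_t)$ and their mean $\bar w$ satisfy*

$$\sum_{t=1}^T\langle p_t-q,x_t-u\rangle\ge\frac T8|\bar w-w|^2-\beta\|v_0-u\|^2\qquad\text{for all }w=(u,q)\in\mathcal G .$$

*Proof.* Let $\varphi=f-\frac\mu2\|\cdot\|^2$, $A_i=Ti^2/N^2$ and $b_i=A_i-A_{i-1}$. Then $Lb_i^2/A_i\le\beta$.

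We define piecewise constant functions $x(s),p(s)$ on $(0,T]$. For $i\ge1$, let $v_i$ and $\bar v_i$ be the means of $x(s)$ over $(A_{i-1},A_i]$ and $(0,A_i]$, and let $\bar v_0=v_0$. Put

$$z_i=\frac{A_{i-1}\bar v_{i-1}+b_iv_{i-1}}{A_i},\qquad g_i=\nabla\varphi(z_i).$$

For $s\in(A_{i-1},A_i]\cap(t-1,t]$, let $(x(s),p(s))$ solve

$$x+\tau p=y_t,\qquad p=\mu x+g_i+\frac\beta{b_i}(x-v_{i-1}).$$

Response $t$ is the mean of $(x(s),p(s))$ over $(t-1,t]$. It depends only on the first $t$ requests.

The construction commutes with translations and with adding affine functions to $f$. So in the analysis we may assume $u=q=0$ and $\varphi\ge\varphi(0)=0$. The function $\langle p,x\rangle$ is concave on $\mathcal A_y$. Using this and then Jensen's inequality,

$$\sum_t\langle p_t,x_t\rangle\ge\int_0^T\langle p(s),x(s)\rangle ds\ge T\mu\|\bar x\|^2+\sum_i\Big(b_i\langle g_i,v_i\rangle+\beta\langle v_i-v_{i-1},v_i\rangle\Big).$$

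Since $\varphi$ is convex and $L$-smooth, we have $\varphi(z_i)-\langle g_i,z_i\rangle\le-\|g_i\|^2/(2L)$ and

$$A_i\varphi(\bar v_i)\le A_{i-1}\varphi(\bar v_{i-1})+b_i\big(\varphi(z_i)+\langle g_i,v_i-z_i\rangle\big)+\frac\beta2\|v_i-v_{i-1}\|^2 .$$

Substitute these inequalities and telescope. With $\bar g=\frac1T\sum_i b_ig_i$, we obtain

$$\sum_t\langle p_t,x_t\rangle+\beta\|v_0\|^2\ge T\mu\|\bar x\|^2+\frac T{2L}\|\bar g\|^2+\frac\beta2\big(\|v_N\|^2+\|v_0\|^2\big).$$

On the other hand, $\bar p=\mu\bar x+\bar g+\frac\beta T(v_N-v_0)$ and $\beta/T\le\mu\le L$. Hence

$$\frac T{8L}\|\bar p\|^2\le\frac{T\mu}2\|\bar x\|^2+\frac T{2L}\|\bar g\|^2+\frac\beta2\big(\|v_N\|^2+\|v_0\|^2\big).$$

The last two inequalities prove the claim. $\square$

## 3 Main Results. Near-Optimal Algorithms in Every Dimension

We use the responders in place of the proximal step in a restarted Chambolle–Pock iteration [2]. From now on $f(x)=\sum_kf_k(x_k)$. Set

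$$\tau=\frac1{\mu\sqrt Q},\qquad\sigma=\frac1{4\tau\lambda_{\max}},\qquad T=\lceil200\sqrt Q\rceil,\qquad\bar E=5h^2\mu R^2,\qquad N=\Big\lceil\log_2\frac{4h^3\mu R^2}\varepsilon\Big\rceil .$$

The responders are chosen as follows.

* If $d\Lambda\le\sqrt\kappa\,\ell$, each node runs one copy of Algorithm 1 for the whole computation, with $\rho=\sqrt{2L}\,R$ and $S=\bar E/n$. Requests in stage $j$ have weight $2^j$.
* Otherwise, each node starts the procedure of Theorem 2 anew in every stage, with $\beta=1/(4\tau)$ and $v_0=x_k^0$.

**Algorithm 2.** Start with $x^0=s^0=0$. For stages $j=1,\dots,N$:

1. For $t=0,\dots,T-1$, each node $k$ obtains the response $(x_k^{t+1},p_k^{t+1})$ to the request $x_k^t-\tau s_k^t$. Then the network computes
$$s^{t+1}=\frac{s^t+\sigma W(2x^{t+1}-x^t)}{1+\sigma/\lambda}.$$
2. Replace $(x^0,s^0)$ by $\frac1T\sum_{t=1}^T(x^t,s^t)$.

Output $x^0$.

**Theorem 3.** *Under Assumption 1, for every gossip matrix and every $\lambda>0$, Algorithm 2 returns an $\varepsilon$-solution of (1) with*

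$$N^{\rm comm}=O\left(\min\left\{\sqrt{1+\frac{\lambda\lambda_{\max}}\mu},\ \sqrt{\frac L\mu\chi}\right\}\ell\right),\qquad N^{\rm loc}=O\left(\min\left\{\sqrt{\frac L\mu}\,\ell,\ d\,(\ell+\ln n)\right\}\right).$$

*Proof.* Let $s^*=\lambda Wx^*=-\nabla f(x^*)$, and put

$$a^t=x^t-x^*,\qquad b^t=s^t-s^*,\qquad c^t=p^t-\nabla f(x^*).$$

All $b^t$ lie in the range of $W$. On this range write $\|b\|_+^2=\langle b,W^+b\rangle$, where $W^+$ is the pseudoinverse. Define

$$E(a,b)=\frac{\|a\|^2}\tau+\frac{\|b\|_+^2}\sigma,\qquad M(a,b)=E(a,b)-2\langle a,b\rangle .$$

Since $\tau\sigma\lambda_{\max}=1/4$, we have $\frac12E\le M\le\frac32E$. Superscripts on $E$ and $M$ refer to iterations within a stage, and $E_j$ is the value of $E$ at the output of stage $j$. Since $1\le Q\le h$, the initial value satisfies

$$E_0\le\mu R^2(\sqrt Q+4K^2)\le\bar E .$$

**One iteration.** The updates read

$$\frac{a^{t+1}-a^t}\tau=-c^{t+1}-b^t,\qquad\frac{b^{t+1}-b^t}\sigma=W(2a^{t+1}-a^t)-\frac{b^{t+1}}\lambda. \tag{5}$$

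Write $e^t=(a^t,b^t)$ and substitute (5) into the bilinear form of $M$. The mixed terms cancel, leaving

$$M[e^{t+1}-e^t,e^{t+1}]=-\langle c^{t+1},a^{t+1}\rangle-\|b^{t+1}\|_+^2/\lambda .$$

As $M$ is positive semi-definite, it follows that

$$M^{t+1}+2\langle c^{t+1},a^{t+1}\rangle+\frac2\lambda\|b^{t+1}\|_+^2\le M^t. \tag{6}$$

**One stage.** If Algorithm 1 is used, let $G_j$ be the left side of (4) at the end of stage $j$, evaluated at $w=(x_k^*,\nabla f_k(x_k^*))$ and summed over $k$. These points are admissible in (4), because $(\mu+L)R^2\le\rho^2$. So $G_j\ge0$ and $G_0=\bar E$. If Theorem 2 is used, put $G_j=0$.

In both cases, with bars denoting means over $t=1,\dots,T$,

$$\sum_{t=1}^T\langle c^t,a^t\rangle\ge\frac T8\Big(\mu\|\bar a\|^2+\frac{\|\bar c\|^2}L\Big)-\frac14E^0+2^{-j}(G_j-G_{j-1}).$$

For Algorithm 1 this follows from the definition of $\Phi$ and Jensen's inequality. In the other case it follows from Theorem 2.

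Put $B=3E^0-2^{1-j}(G_j-G_{j-1})$. Summing (6) over the stage gives

$$E^0+\frac12E^T+\frac T4\Big(\mu\|\bar a\|^2+\frac{\|\bar c\|^2}L\Big)+\frac{2T}\lambda\|\bar b\|_+^2\le B. \tag{7}$$

In particular, $\|\bar a\|^2/\tau\le4B\sqrt Q/T\le B/50$. To bound $\bar b$ we distinguish two cases.

**Case 1: $Q=1+K$.** By (7),

$$\frac{\|\bar b\|_+^2}\sigma\le\frac{\lambda B}{2T\sigma}=\frac{2KB}{T\sqrt Q}\le\frac B{100}.$$

**Case 2: $Q=\kappa\chi$.** Let $b'=\frac1T\sum_{t=0}^{T-1}b^t$. By (5),

$$b'=-\bar c-\frac{a^T-a^0}{\tau T},\qquad\bar b=b'+\frac{b^T-b^0}T .$$

Also $\|b'\|_+^2/\sigma\le4\chi\tau\|b'\|^2$. From (7) we have $\|\bar c\|^2\le4LB/T$ and $\sqrt{E^0}+\sqrt{E^T}\le\sqrt{3B}$. Therefore

$$\frac{\|\bar b\|_+}{\sqrt\sigma}\le2\sqrt{\chi\tau}\,\|\bar c\|+\frac{2\sqrt\chi+1}T\sqrt{3B}\le\Big(\frac4{\sqrt{200}}+\frac{3\sqrt3}{200}\Big)\sqrt B\le\frac{\sqrt B}3 .$$

In both cases $E_j\le B/6$. Since $E^0=E_{j-1}$, this means

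$$3\cdot2^jE_j+G_j\le3\cdot2^{j-1}E_{j-1}+G_{j-1}\le\dots\le4\bar E. \tag{8}$$

The function $F$ is $h\mu$-smooth and $\tau\le1/\mu$. So the output satisfies

$$F(x)-F(x^*)\le\frac{h\mu}2\,\tau E_N\le4h^3\mu R^2\,2^{-N}\le\varepsilon .$$

The number of rounds is $NT=O(\sqrt Q\,\ell)$.

**Gradient calls.** With Theorem 2 we have $LT/\beta\le804\kappa$. Each stage then takes $O(\sqrt\kappa)$ calls per node, and the total is $O(\sqrt\kappa\,\ell)$.

With Algorithm 1 we must bound the requests. After any $t$ steps of stage $j$, (4) gives $2^j\sum_{i=1}^t\langle c^i,a^i\rangle\ge-G_{j-1}$. By (6) and (8),

$$\tfrac12E^t\le\tfrac32E_{j-1}+2^{1-j}G_{j-1}\le4\bar E .$$

Hence $\|a^t\|\le7hR$ and $\tau\|b^t\|\le4hR$. It follows that

$$\|x^t-\tau s^t-\tau\nabla f(0)\|=\|a^t-\tau b^t+x^*+\tau(\nabla f(x^*)-\nabla f(0))\|\le13hR .$$

Theorem 1 now applies at every node with $Y=13hR$, $V\le82h^3\mu R^2$ and $A=2^{N+1}T$. Thus $AV/S\le17nhA$, and each node makes $O(d\Lambda)$ calls. $\square$

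Next we reduce the number of rounds. The penalty has curvature at least $\gamma$ on the orthogonal complement of the $d$ consensus directions, so only these directions need cutting planes.

Write $\operatorname{av}(x)=\frac1n\sum_kx_k$ and $z^*=\operatorname{av}(x^*)$. For $z\in\mathbb R^d$ and $v\in\mathbb R^{nd}$ define

$$x(z)=\arg\min_x\Big\{F(x)+\frac{\gamma n}2\|\operatorname{av}(x)-z\|^2\Big\},\qquad g(z)=z-\operatorname{av}(x(z)),$$

$$P(v)=\arg\min_x\Big\{F(x)+\frac\gamma2\|x-v\|^2\Big\},\qquad\|x\|_\circ^2=\|x\|^2+\frac\lambda\gamma\langle x,Wx\rangle .$$

**Lemma 1.** *For every $z\in\mathbb R^d$,*

$$\langle g(z),z-z^*\rangle\ge\|g(z)\|^2,\qquad\|x(z)-x^*\|\le\frac\gamma\mu\sqrt n\,\|g(z)\|. \tag{9}$$

*The map $\Psi(x)=P((I-J)x+\mathbf 1\otimes z)$ has the fixed point $x(z)$ and is a $\frac12$-contraction in $\|\cdot\|_\circ$.*

*Proof.* The optimality condition for $x(z)$ is $\nabla F(x(z))=\gamma\,\mathbf 1\otimes g(z)$. This is also the fixed-point equation of $\Psi$. Strong monotonicity of $\nabla F$ gives the second inequality in (9). It also gives $\langle g(z),\operatorname{av}(x(z))-z^*\rangle\ge0$, which is the first.

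Let $\Delta=x-x'$ and $\Delta'=\Psi(x)-\Psi(x')$. Subtract the two optimality conditions for $P$, pair with $\Delta'$, and use the monotonicity of $\nabla f$. This gives

$$\|\Delta'\|_\circ^2\le\langle(I-J)\Delta,(I-J)\Delta'\rangle .$$

Since $\lambda W\succeq\gamma(I-J)$, we have $\|x\|_\circ^2\ge2\|(I-J)x\|^2$ for all $x$. So the right side is at most $\frac12\|\Delta\|_\circ\|\Delta'\|_\circ$. $\square$

**Theorem 4.** *Under Assumption 1, for every gossip matrix and every $\lambda>0$, a deterministic method returns an $\varepsilon$-solution of (1) with*

$$N^{\rm comm}=O\big(d\sqrt\chi\,\Lambda^3\big),\qquad N^{\rm loc}=O\Big(d\min\big\{d,\sqrt{1+L/\gamma}\big\}\,\Lambda^3\Big).$$

*Proof.* If $\gamma<\mu$, then $K<\chi$ and Theorem 3 suffices. Assume $\gamma\ge\mu$. Then $1+\chi\le h$ and $\gamma/\mu\le h$, and in particular $\|x\|\le\|x\|_\circ\le h\|x\|$. Put

$$r=\frac R{\sqrt n},\qquad\eta=\sqrt{\frac\varepsilon{2h^3\mu R^2}},\qquad\delta=\frac{\eta^2}{16},\qquad\zeta=\frac\delta{60\sqrt n\,h^3}.$$

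Chebyshev acceleration (see [16]) gives a polynomial $\pi$ of degree $O(\sqrt\chi\,\Lambda)$ with $\pi(0)=1$ and $|\pi|\le\zeta$ on $[\lambda_{\max}/\chi,\lambda_{\max}]$. The matrix $\tilde J=\pi(W)$ satisfies $\|\tilde J-J\|\le\zeta$.

**Approximating $x(z)$ and $g(z)$.** Suppose node 1 holds a point $z$ with $\|z\|\le2r$. Since $\|z^*\|\le r$, (9) gives $\|g(z)\|\le3r$ and $\|x(z)\|\le4hR$.

Let $e_1$ be the first basis vector of $\mathbb R^n$. Starting from $x^0=0$, the network repeats the following step $\lceil\log_2(8h^2/\delta)\rceil$ times. It computes

$$v^i=x^i+\tilde J(n\,e_1\otimes z-x^i),$$

and then uses Theorem 3 to find $x^{i+1}$ with $\|x^{i+1}-P(v^i)\|\le\zeta R$.

We show by induction that $\|x^i-x(z)\|_\circ\le4h^2R$. This holds for $i=0$. If it holds for $i$, then $\|x^i\|\le8h^2R$. As $P$ is nonexpansive,

$$\|x^{i+1}-\Psi(x^i)\|_\circ\le h\,\zeta R\,(1+2\sqrt n+8h^2)\le\tfrac{11}{60}\delta R .$$

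Lemma 1 completes the induction. The same estimates give $\|P(v^i)\|\le8h^2R$, and they show that the last iterate $\tilde x$ satisfies

$$\|\tilde x-x(z)\|\le\big(\tfrac12+\tfrac{22}{60}\big)\delta R .$$

Node 1 then obtains $\tilde g=z-(\tilde J\tilde x)_1$, for which

$$\sqrt n\,\|\tilde g-g(z)\|\le\|\tilde x-x(z)\|+8\sqrt n\,\zeta h^2R\le\delta R. \tag{10}$$

The problem defining $P(v^i)$ has the form (1), with constants $\mu+\gamma$ and $L+\gamma$. Its parameter $Q$ is at most $1+\chi$, and its local condition number is at most $1+L/\gamma$. We apply Theorem 3 with radius $8h^2R$ and accuracy $(\mu+\gamma)\zeta^2R^2/2$, so all its logarithms are $O(\Lambda)$. Computing $(\tilde x,\tilde g)$ therefore takes $O(\sqrt\chi\,\Lambda^2)$ rounds and $O(\min\{d,\sqrt{1+L/\gamma}\}\Lambda^2)$ calls per node.

**Outer method.** Node 1 keeps a convex body in $\mathbb R^d$, initially the ball of radius $2r$ about $0$. In each step it takes the centroid $z$, and the network computes $(\tilde x,\tilde g)$. If $\|\tilde g\|>\eta r$, node 1 intersects the body with $\{z':\langle\tilde g,z-z'\rangle\ge0\}$. Otherwise it leaves the body unchanged, and all later steps repeat the same computation.

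When a cut is made, (9) and (10) give

$$\langle\tilde g,z-z^*\rangle\ge(\|\tilde g\|-\delta r)^2-3\delta r^2\ge\tfrac12\|\tilde g\|^2\ge\tfrac12\eta r\|\tilde g\| .$$

So the ball of radius $\eta r/2$ about $z^*$ always stays in the body. By Grünbaum's inequality, there are at most $3d\ln(4/\eta)$ cuts.

We run $\lfloor3d\ln(4/\eta)\rfloor+1=O(d\Lambda)$ steps and output the last $\tilde x$. In the last step $\|\tilde g\|\le\eta r$, so by (9) and (10),

$$\|\tilde x-x^*\|\le\delta R+h(\eta+\delta)R\le2h\eta R .$$

Hence $F(\tilde x)-F(x^*)\le2h^3\mu\eta^2R^2=\varepsilon$. $\square$

## 4 Lower Bounds

We use the span model of [14], allowing the nodes to call their oracles separately. Node $k$ holds a linear subspace $\mathcal M_k\subset\mathbb R^d$, initially $\{0\}$. A gradient call adds $\nabla f_k(u)$ for some $u\in\mathcal M_k$. A round adds the subspaces of the neighbors. The output must satisfy $x_k\in\mathcal M_k$.

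Our methods are span methods. Each centroid or least-norm point that node $k$ computes is unique. It is therefore invariant under the reflection through $\mathcal M_k$, so its vector components lie in $\mathcal M_k$. All other steps are linear combinations.

The instances below are finite versions of Nesterov's chain [13], split between nodes as in [1,14,16].

**Theorem 5.** *Let $d\ge1$ and $L\ge\mu>0$. Consider span methods that achieve $F(x)-F(x^*)<\mu\|x^*\|^2/20$.*

*(a) If $\chi\ge9$ and $K\ge360$, there are a network with parameters $\lambda_{\max},\chi$ and quadratic losses satisfying Assumption 1 for which*
$$N^{\rm comm}=\Omega\big(\min\{\sqrt K,\ \sqrt{\kappa\chi},\ d\sqrt\chi\}\big).$$

*(b) On every network there are such losses for which*
$$N^{\rm loc}=\Omega\Big(\min\Big\{d,\ \sqrt{\kappa/\min\{n,1+K\}}\Big\}\Big).$$
*This is $\Omega(\min\{d,\sqrt\kappa\})$ for two nodes and any $\lambda$, and also on any network when $K=O(1)$.*

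*Proof.* We write $u^{(i)}$ for coordinates. If the coordinates of $z\in\mathbb R^D$ sum to zero, then

$$\|z\|_\infty^2\le D\sum_{i<D}(z^{(i)}-z^{(i+1)})^2. \tag{11}$$

**(a)** Let $m=\lfloor\frac13\sqrt{\min\{\chi,K/40\}}\rfloor$ and $n=3m$. Take the Laplacian of the path on $n$ nodes, scaled to have largest eigenvalue $\lambda_{\max}$. Its condition number is at most $n^2\le\chi$. Thus $\lambda W\succeq\gamma_0(I-J)$ with $\gamma_0=K\mu/n^2\ge40\mu$. Put

$$b=\min\Big\{\frac{\gamma_0}4,\frac{L-\mu}2\Big\},\qquad D=\max\Big\{1,\ \min\big\{d,\lfloor\sqrt{b/(40\mu)}\rfloor\big\}\Big\},$$

$$f_k(u)=\frac\mu2\|u\|^2+\frac b2\sum_{i\in I_k}(u^{(i)}-u^{(i+1)})^2-\mathbb 1_{\{k\le m\}}u^{(1)} .$$

Here $I_k$ consists of the odd $i<D$ if $k\le m$, of the even $i<D$ if $k>2m$, and is empty otherwise. Assumption 1 holds because $\mu+2b\le L$.

The solution vanishes beyond coordinate $D$. On the first $D$ coordinates it solves $(\mu I+\mathcal L)x^*=e$. Here $\mathcal L\succeq0$ annihilates the all-ones vector, and $e$ is the indicator of coordinate 1 at the first $m$ nodes.

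Write $x^*=c+y$, where $c$ is constant and $y$ is orthogonal to the constants. Then $\|c\|^2=m/(3D\mu^2)$ and $\langle y,\mathcal Ly\rangle\le\langle e,y\rangle$.

Write further $y=\mathbf 1\otimes z+u$ with $Ju=0$, so that the coordinates of $z$ sum to zero. Put $X^2=mD\|z\|_\infty^2$ and $U^2=D\|u\|^2$. Apply $(s+t)^2\ge s^2/2-t^2$ to each chain term, and then use (11):

$$\langle y,\mathcal Ly\rangle\ge(\gamma_0-2b)\|u\|^2+\frac{mb}{2D}\|z\|_\infty^2\ge20\mu(X^2+U^2).$$

For $D\ge2$ the last step uses $\gamma_0\ge4b$ and $b\ge40\mu D^2$. For $D=1$ it uses $X=0$ and $\gamma_0-2b\ge20\mu$.

Since $\langle e,y\rangle\le\sqrt{m/D}\,(X+U)$, we obtain $X^2+U^2\le m/(200D\mu^2)$. Hence

$$\|y\|^2\le3X^2+U^2\le\tfrac9{200}\|c\|^2 .$$

If $x$ vanishes on at least a third of these $nD$ entries, then

$$\|x-x^*\|\ge\big(3^{-1/2}-0.22\big)\|c\|\ge\tfrac13\|x^*\|,$$

and so $F(x)-F(x^*)\ge\mu\|x^*\|^2/18$.

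Suppose the method uses at most $mD/6$ rounds. If $D<6$, the last $m$ nodes still hold only $0$. Now let $D\ge6$. Coordinate $i+1$ can first appear only at a node with $i\in I_k$ that already holds coordinate $i$. The two end groups are at distance $m+1$, so at most $2+D/6\le D/2$ coordinates have appeared. In both cases the method fails.

It remains to estimate $mD$. We have $D=\Omega(\min\{d,\sqrt\kappa,\sqrt{\gamma_0/\mu}\})$, $m=\Omega(\min\{\sqrt\chi,\sqrt K\})$ and $m\sqrt{\gamma_0/\mu}=\sqrt K/3$. This proves (a).

**(b)** Let

$$\nu=\min\{\langle t,(\mu I+\lambda\hat W)t\rangle:\ t\in\mathbb R^n,\ t_1=1\}.$$

Testing $t=\mathbf 1$ and $t=e_1$ gives $\nu\le\mu\min\{n,1+K\}$. Put $b=(L-\mu)/4$ and $D=\max\{1,\min\{d,\lfloor\sqrt{b/(2\nu)}\rfloor\}\}$. Take $f_k(u)=\frac\mu2\|u\|^2$ for $k\ge2$, and

$$f_1(u)=\frac\mu2\|u\|^2+\frac b2\sum_{i<D}(u^{(i)}-u^{(i+1)})^2-u^{(1)} .$$

Minimizing $F$ over $x_2,\dots,x_n$ gives $f_1$ with $\mu$ replaced by $\nu$. Hence

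$$F(x)-F(x^*)\ge\frac\nu2\|x_1-x_1^*\|^2,\qquad\nu\|x_1^*\|^2=\langle x^*,(\mu I+\lambda W)x^*\rangle\ge\mu\|x^*\|^2 .$$

On the first $D$ coordinates, $x_1^*=\alpha\mathbf 1+z$, where $\alpha=1/(D\nu)$ and the coordinates of $z$ sum to zero. If $D=1$, then $z=0$. Otherwise the optimality condition and (11) give $\frac bD\|z\|_\infty^2\le\|z\|_\infty$, so $\|z\|_\infty\le D/b\le\alpha/2$.

Only calls at node 1 reveal new coordinates, and each reveals at most one. After at most $D/2$ such calls,

$$\|x_1-x_1^*\|^2\ge D\alpha^2/8\ge\|x_1^*\|^2/10 .$$

The error is then at least $\mu\|x^*\|^2/20$. $\square$

**Remark 1.** Take the worst case over networks with condition number at most $\chi$, in the range of Theorem 5. Up to powers of $\Lambda$, the two complexities of span methods are

$$N^{\rm comm}\asymp\min\left\{\sqrt{\frac{\lambda\lambda_{\max}}\mu},\ \sqrt{\frac L\mu\chi},\ d\sqrt\chi\right\},\qquad N^{\rm loc}\asymp\min\left\{\sqrt{\frac L\mu},\ d\right\}.$$

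If $d\ge\sqrt\kappa$ or $\gamma\le d^2\mu$, then $Q\le2d^2\chi$, and Theorem 3 attains both bounds in one run. If $d<\sqrt\kappa$ and $\gamma\ge L$, Theorem 4 does.

In the remaining range $d^2\mu<\gamma<L$, each theorem attains one optimum and stays within the bound of [15] for the other resource, up to logarithms. For Theorem 4 this holds because $d\sqrt{L/\gamma}<\sqrt\kappa$. We do not know whether a single method attains both optima in this range.

**Remark 2.** For the complete network with $W=I-J$, we have $\chi=\lambda_{\max}=1$, and (1) is the centralized problem of [9]. Theorem 3 attains the round complexity of [9] with $\tilde O(\min\{\sqrt{L/\mu},d\})$ gradients per node. Theorem 4 needs $\tilde O(d)$ rounds for every $\lambda$.

## References

1. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
2. A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40:120–145, 2011.
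3. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
4. S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University*, 20:59–65, 1988.
5. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
6. E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Automation and Remote Control*, 82, 2021.
7. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.
8. O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21:860–885, 1996.
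9. F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372, 2020.
10. D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
11. G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 82, 2022.
12. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.
13. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
14. A. Sadiev, E. Borodich, A. Beznosikov, D. Dvinskikh, S. Chezhegov, R. Tappenden, M. Takáč, and A. Gasnikov. Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190.
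15. A. Sadiev, D. Dvinskikh, A. Beznosikov, and A. Gasnikov. Decentralized and personalized federated learning. Preprint, 2021.
16. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704, 2017.
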